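\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}

\title{\textbf{\Large Nonconvergence and Universal Dynamics of the Original\\ Algorithms for Orthogonal Nonnegative Matrix Factorizations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: This paper answers the convergence question for the uni-orthogonal and bi-orthogonal nonnegative matrix factorization algorithms of Ding, Li, Peng and Park in the negative. For almost every positive data matrix, no run from a positive start converges to an orthogonal factorization. With four or more factors, there are open sets of data and starts on which the iterates do not converge at all, whatever damping exponent is used. With enough factors, the iterates follow any prescribed inward vector field on a ball, with an arbitrarily small velocity error at every iteration. In particular they can be chaotic. Both the nonconvergence and the arbitrary dynamics occur as close as we like to an exact orthogonal factorization.

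\section{Introduction}

Given a nonnegative $M\times N$ matrix $A$ and a number of factors $R$, uni-orthogonal nonnegative matrix factorization (UNMF) is the problem
\begin{equation}\label{unmf}
\min_{B,C\ge0}\ \|A-BC\|_F^2\quad\text{s.t.}\quad CC^T=I,
\end{equation}
where $B$ is $M\times R$ and $C$ is $R\times N$. Bi-orthogonal factorization (BNMF) has an additional $R\times R$ factor $S$:
\begin{equation}\label{bnmf}
\min_{B,S,C\ge0}\ \|A-BSC\|_F^2\quad\text{s.t.}\quad B^TB=I,\quad CC^T=I.
\end{equation}
Orthogonal nonnegative vectors have disjoint supports, so a feasible point is a clustering of the data.

Ding et al.~\cite{Ding} proposed both problems, together with multiplicative update (MU) algorithms in the style of Lee and Seung \cite{Lee}. Choi and Yoo \cite{Choi,Yoo} gave variants. The argument for convergence in \cite{Ding} shows that a Lagrangian decreases while its multiplier is held fixed. Mirzal \cite{Mirzal} pointed out that this does not cover the algorithms, which recompute the multiplier at every step, and he showed numerically that the Lagrangian can increase. He then designed other algorithms for a penalized objective \cite{Mirzal,Mirzal2}. Later work has also changed the algorithm or the objective \cite{Pompili,Wang,Jiang,Ahookhosh,Asadi}. The original iterations remain a standard benchmark without a convergence guarantee \cite{Asadi}. An increase of one function does not exclude convergence, and to our knowledge it has not been decided whether the iterations of \cite{Ding} converge, or whether their limits solve eq.~\ref{unmf} and \ref{bnmf}.

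We prove three results.
\begin{enumerate}
\item For almost every positive $A$, no run from a positive start converges to a feasible point (theorem \ref{never}).
\item For every $R\ge4$ and all $M,N\ge2R+1$, the iterates fail to converge on an open set of positive data and starts (theorem \ref{four}).
\item Every inward vector field on a ball is followed by a quadratic function of the iterates, on an open set of positive data and starts (theorem \ref{universal}). This includes chaotic motion (theorem \ref{chaos}).
\end{enumerate}
The last two come from the following mechanism. Near an exact factorization, the entries of $C$ that should vanish move slowly and obey a Lotka--Volterra system. Its interaction matrix describes the forces in a bar framework with one joint for each cluster. By designing the framework we obtain every interaction matrix with positive diagonal.

Chaos is known for multiplicative weights in congestion games \cite{Palaiopanos}, where it is caused by a large step size. Here it occurs for arbitrarily small exponents. The realization of arbitrary dynamics in population models goes back to Smale \cite{Smale76}. For Lotka--Volterra and replicator equations see \cite{Brenig,Kozlov,Andrade}. Those constructions place the dynamics on an invariant submanifold. We need a trapping region that survives perturbation, and construct one in theorem \ref{clock}. We also use the usual separation of slow and fast variables \cite{Fenichel}, the cycle of May and Leonard \cite{May} with an average Lyapunov function \cite{Hofbauer}, and the crossing argument for horseshoes \cite{Kennedy}. The versions needed are proved below.

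\section{Original orthogonal NMF algorithms}\label{algorithms}

In the update rules, $\odot$, fractions, powers and the addition of $\delta$ act entrywise. We write $\one$ and $J$ for vectors and matrices of ones, and a superscript $+$ for the next iterate. Fix exponents $\eta,\zeta\in(0,1]$ and a constant $\delta\ge0$. For $R\times N$ matrices $C$ and $G$ let
\begin{equation*}
T(C,G)=C\odot\Big(\frac{G}{\Lambda C+\delta}\Big)^{\eta},
\end{equation*}
where either $\Lambda=GC^T$ (Ding's multiplier \cite{Ding}) or $\Lambda=CG^T$ (Choi's multiplier \cite{Choi,Yoo}).

\subsection{Uni-orthogonal NMF}

One iteration for eq.~\ref{unmf} is
\begin{equation*}
B^+=B\odot\Big(\frac{AC^T}{BCC^T+\delta}\Big)^{\zeta},\qquad C^+=T(C,B^{+T}A).
\end{equation*}
We call $B$ the \emph{free factor} and put $W=B$.

\subsection{Bi-orthogonal NMF}

One iteration for eq.~\ref{bnmf} is
\begin{gather*}
B^{+T}=T(B^T,SCA^T),\qquad C^+=T(C,S^TB^{+T}A),\\
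S^+=S\odot\Big(\frac{B^{+T}AC^{+T}}{B^{+T}B^+SC^+C^{+T}+\delta}\Big)^{\zeta}.
\end{gather*}
Here the free factor is $S$, and we put $W=BS$.

\subsection{Parameters}\label{parameters}

A \emph{state} is a tuple of factors and a \emph{run} is a sequence of iterates. If $A$ and the start are entrywise positive, so is the whole run. A state is \emph{$\theta$-accurate} for $A$ if
\[
\|A-WC\|_F<\theta\|A\|_F,\qquad \|C-[I\ \,0]\|_F<\theta,
\]
and, for BNMF, $\|B^T-[I\ \,0]\|_F<\theta$.

Section \ref{limits} covers all parameters. From section \ref{lv} on we fix UNMF or BNMF and parameters satisfying one of the following:
\begin{itemize}
\item[(P1)] $0<\eta<1$, $0<\zeta\le1$, $\delta\ge0$, with either multiplier;
\item[(P2)] $\eta=\zeta=1$, $\delta>0$, with Ding's multiplier.
\end{itemize}
The square root rules of \cite{Ding} belong to (P1). Algorithms 2 and 3 of \cite{Mirzal} are (P2). When $\eta=1$ and $\delta=0$, convergence fails for a trivial reason. Multiplying $C^0$ by $t$ then multiplies $C^k$ by $t^{(-1)^k}$, so at most one $t>0$ gives a nonzero limit.

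We will use one scaling rule. Multiplying $A$ and the free factor by $t$ is equivalent to replacing $\delta$ by $\delta/t$ in the update of the free factor and by $\delta/t^2$ in $T$.

\section{Orthogonality of the limits}\label{limits}

\begin{theorem}\label{never}
Let $R\ge2$, $M\ge R$ and $N>R$. There is a set of measure zero such that, for every positive $A$ outside it, no run from a positive start converges to a feasible point of eq.~\ref{unmf} or eq.~\ref{bnmf} respectively. This holds for both multipliers and all $\eta,\zeta,\delta$.
\end{theorem}
\begin{proof}
We start from a standard observation on MU rules, cf.~\cite{Lin}. At the limit of a positive run, the numerator of each update is at most its denominator, since otherwise that entry would grow geometrically. The two are equal wherever the limiting entry is positive.

Suppose the limit is feasible, and let $G=W^TA$. On the support of $C$ we have $G=\Lambda C+\delta$. Multiplying by $c_{rn}$ and summing over $n$ gives $\Lambda_{rr}=\Lambda_{rr}+\delta\sum_nc_{rn}$. So $\delta=0$.

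For UNMF the observation gives $B\ge AC^T>0$, and hence $B=AC^T$. For BNMF it gives $S=B^TAC^T>0$ in the same way. Thus $G=CA^T\Pi A>0$, where $\Pi=I$ for UNMF and $\Pi=BB^T$ for BNMF. The matrix $GC^T=W^TW$ is symmetric, so both multipliers equal it. Now
\[
\Lambda C-G\ge0,\qquad(\Lambda C-G)C^T=0.
\]
The inequality shows that $C$ has no zero column. The equality then forces $G=\Lambda C$, that is,
\begin{equation}\label{invariant}
CA^T\Pi A\,(I-C^TC)=0.
\end{equation}

Next we show that $A$ leaves only finitely many choices for $C$ and $\Pi$. For UNMF, $CA^TA=\Lambda C$. If $\omega$ is the Perron vector of $\Lambda$, then $C^T\omega$ is a positive eigenvector of $A^TA$. For BNMF, we have $S^TB^TA=S^TSC$ and, by the same argument for $B$, $SCA^T=SS^TB^T$. Take positive $\omega,\omega'$ with $S\omega=\sigma\omega'$ and $S^T\omega'=\sigma\omega$. Then $A^TB\omega'=\sigma C^T\omega$ and $AC^T\omega=\sigma B\omega'$. In both cases, therefore, the rows of $C$ are the normalized restrictions of the leading right singular vector of $A$ to the parts of a partition. For BNMF the columns of $B$ arise likewise from the leading left singular vector.

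Fix the partitions. The leading singular value of a positive matrix is simple, so the left side of eq.~\ref{invariant} is a real analytic function of $A$ on the connected set of positive matrices. It suffices to show that this function is not identically zero. Take the $C$ and $\Pi$ that belong to $A=J$. Choose unit vectors $y$ in the range of $\Pi$, $w$ in the row space of $C$ and $z$ in the kernel of $C$, all orthogonal to $\one$. For small $t\ne0$, the matrix $A=J+ty(w+z)^T$ is positive and has the same leading singular vectors as $J$. At this $A$ the function equals $t^2Cwz^T\ne0$.
\end{proof}

\section{Lotka--Volterra systems in the algorithms}\label{lv}

A Lotka--Volterra system has the form $\dot y=y\odot(a-Ly)$. We say that a $d\times d$ matrix $L$ is \emph{$R$-realizable} if the following holds for all $M,N\ge2R+1$, $a\in\mathbb R^d$ and $b,\theta>0$. There are a nonempty open set $\mathcal A$ of positive $M\times N$ matrices, an open set $\mathcal U$ of positive states with $R$ factors, a step $h\in(0,\theta)$, and a vector $y$ of fixed positive multiples of $d$ entries of $C$, such that:
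\begin{itemize}
\item[(R1)] $y$ maps $\mathcal U$ onto $(0,b)^d$ and has a continuous right inverse.
\item[(R2)] For $A\in\mathcal A$ and a state in $\mathcal U$,
\[
y^+=y\odot\big(\one+h(a-Ly+e)\big)\quad\text{with }|e|<\theta,
\]
and the next state lies in $\mathcal U$ whenever $y^+\in(0,b)^d$.
\item[(R3)] Every state in $\mathcal U$ is $\theta$-accurate for every $A\in\mathcal A$.
\end{itemize}

Our aim is to realize every matrix with positive diagonal. This takes three steps:
\begin{enumerate}
\item realizability is preserved when variables are removed (theorem \ref{closure}),
\item the force matrices of point configurations are realizable (theorems \ref{tube} and \ref{geometric}), and
\item these generate all matrices with positive diagonal (theorem \ref{all}).
\end{enumerate}

\subsection{Removing variables}

\begin{theorem}\label{closure}
The class of $R$-realizable matrices is closed under (a) limits and multiplication of columns by positive numbers, (b) passing to principal submatrices, and (c) Schur complements with respect to symmetric positive definite principal blocks.
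\end{theorem}
\begin{proof}
(a) On a bounded box, a small change of $L$ is absorbed in $e$. Scaling a column amounts to scaling a coordinate of $y$ and restricting $\mathcal U$.

For (b) and (c), write the variables as $(y,z)$, where $z$ is to be removed. Let $a,b,\theta$ be given for $y$. We realize the full system with growth rates $(a_y,a_z)$ and a tolerance $\theta'$ chosen last. Fix $\beta\in(0,1)$ with $\|L_{yz}\|\beta<\theta/2$.

(b) Take $a_y=a$, and restrict $\mathcal U$ by $y\in(0,b)^d$ and $|z|<\beta$. If $a_z$ is sufficiently negative, every coordinate of $z$ decreases on this set, and it remains positive. So $|z|<\beta$ is preserved. A small positive constant $z$ gives the right inverse.

(c) For large $K$ take $a_z=KL_{zz}\one$ and $a_y=a+KL_{yz}\one$, and use the box of side $2K$. Put $v=z-K\one+L_{zz}^{-1}L_{zy}y$. The growth rates of $y$ and $z$ at the point $(y,z)$ are
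\[
a-(L_{yy}-L_{yz}L_{zz}^{-1}L_{zy})y-L_{yz}v\qquad\text{and}\qquad-L_{zz}v.
\]
Restrict $\mathcal U$ by $y\in(0,b)^d$ and $|v|<\beta$. On this set $z-K\one$ is bounded independently of $K$. Hence, for $\theta'\le1/K$,
\[
|v^+-(I-hKL_{zz})v|\le ch
\]
with $c$ independent of $K$. Let $\lambda>0$ be the least eigenvalue of $L_{zz}$. Choose $K>c/(\lambda\beta)$, and then $\theta'$ so small that $hK\|L_{zz}\|<1$. We get $|v^+|\le(1-hK\lambda)\beta+ch<\beta$. Setting $v=0$ gives the right inverse.
\end{proof}

\subsection{Behaviour near an exact factorization}

\begin{theorem}\label{tube}
Consider an iteration $x^+=x\odot\rho(x,w,\eps)$, $w^+=\Psi(x,w,\eps)$, with $\rho,\Psi$ smooth near $(0,w_0,0)$. Assume that at this point $\rho=\one$, $\Psi=w_0$, and $\partial_w\Psi$ has spectral radius less than $1$. Let $w^*(x,\eps)$ be the local solution of $\Psi(x,w,\eps)=w$, and write
\[
\bar\rho(x,\eps):=\rho(x,w^*(x,\eps),\eps)=\one+\eps a-Lx+O(\eps^2+|x|^2).
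\]
There is a norm such that, for each $b>0$ and all small $\eps>0$, the conditions $0\le x\le\eps b\one$ and $\|w-w^*(x,\eps)\|\le\eps^{3/2}$ imply
\begin{equation}\label{tubeest}
\rho=\one+\eps\big(a-Lx/\eps+O(\sqrt\eps)\big),\qquad\|w^+-w^*(x^+,\eps)\|<\eps^{3/2}.
\end{equation}
\end{theorem}
\begin{proof}
The first estimate follows from $\rho=\bar\rho+O(\eps^{3/2})$. It gives $x^+-x=O(\eps^2)$. Choose a norm in which $\Psi$ is locally a contraction in $w$, with constant $q<1$. Then $\|w^+-w^*(x^+,\eps)\|\le q\eps^{3/2}+O(\eps^2)$.
\end{proof}

For points $p_1,\dots,p_R$ in a Euclidean space, define the \emph{force matrix} $L(p)$, acting on vectors $\xi=(\xi_{rs})_{r\ne s}$, by
\begin{equation}\label{force}
(L(p)\xi)_{rs}=\ip{p_r-p_s}{F_s},\qquad F_s=\sum_{t\ne s}(\xi_{ts}+\xi_{st})(p_t-p_s).
\end{equation}
One may think of $\xi_{rs}$ as a tension in the bar $p_rp_s$. It pulls on both ends, but responds only to the force at $p_s$. This asymmetry is the source of the nonconvergence.

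\begin{theorem}\label{geometric}
Let $p_1,\dots,p_R$ be distinct points of equal norm with $\sum_ru_rp_r=0$ for some positive vector $u$. Then $L(p)$ is $R$-realizable.
\end{theorem}
\begin{proof}
The proof has five parts.

\medskip\noindent\textbf{A. The data.}
Normalize $\sum_ru_r=1$. Let $\Sigma$ be the Gram matrix of the points and put $Q=J+\kappa\Sigma+\kappa^2I$ for small $\kappa>0$. This matrix is positive definite and has constant diagonal. Both $Q$ and its positive definite square root have positive entries, since they tend to $J$ and $J/\sqrt R$ as $\kappa\to0$. Define
\[
Q^{(s)}_{rt}=Q_{rt}-\frac{Q_{rs}Q_{st}}{Q_{ss}}=\kappa\ip{p_r-p_s}{p_t-p_s}+O(\kappa^2).
\]
Then $Q^{(s)}_{rs}=0$, and
\begin{equation}\label{slack}
(Q^{(s)}u)_r=\kappa\big(|p_s|^2-\ip{p_r}{p_s}\big)+O(\kappa^2)>0\qquad(r\ne s).
\end{equation}
Let
\[
(L^Q\xi)_{rs}=\frac{\eta}{Q_{rs}}\sum_{t\ne s}Q^{(s)}_{rt}(\xi_{ts}+\xi_{st}).
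\]
As $L^Q/(\eta\kappa)\to L(p)$, by theorem \ref{closure}(a) it suffices to realize $L^Q$ for each small $\kappa$.

Let $m>0$, and let $Y$ be an $R\times R$ matrix with zero diagonal and positive off-diagonal entries. Both are chosen in part C. Let $Z$ be the square root of $Q$, and put
\[
\hat C_*=[\,KI\ \ \sqrt m\,u\,],\qquad\Gamma=[\,Y/K\ \ 0\,],\qquad V=Z(\hat C_*-Q^{-1}\Gamma),
\]
with $K$ so large that $V>0$. The data matrix for UNMF and for BNMF is, respectively,
\begin{equation}\label{data}
A=[\,Z\ \ \tau V\,],\qquad A=\begin{bmatrix}Z&\tau V\\ \tau V'^T&\tau^2J\end{bmatrix},
\end{equation}
where $\tau>0$ is small and $V'$ is built like $V$ from its own $m',Y',K'$.

To reach the required $N$, replace the first column of both $\hat C_*$ and $\Gamma$ by $j$ copies divided by $\sqrt j$. To reach the required $M$, do the same for $V'$ in BNMF, and to a row of $Z$ in UNMF. These operations preserve the relations
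\[
Z^TZ=Q,\quad Z^TV=Q\hat C_*-\Gamma,\quad\Gamma\hat C_*^T=Y,\quad\hat C_*\hat C_*^T=K^2I+muu^T,
\]
and the fact that $\Gamma$ is positive exactly where $\hat C_*$ vanishes.

\medskip\noindent\textbf{B. The fast variables.}
In parts B and C let $\delta=0$ and $\eps=\tau^2$. Write $C=[C_0\ \ \tau\hat C]$ and $G=[G_0\ \ \tau\hat G]$. For BNMF write also $B^T=[B_0^T\ \ \tau\hat B^T]$. Everything said about $C$ applies to $B^T$ with the primed parameters.

In these variables $\tau$ cancels from the update ratios, except through $\eps$. At $\eps=0$ consider the \emph{base state}, in which $C_0=I$, $\hat C=\hat C_*$, and the free factor is $Z$. There $G_0=\Lambda=Q$ and $\hat G=Q\hat C_*-\Gamma$. All numerators and denominators are positive, so the iteration is smooth near this point. The ratios at the zero entries of $\hat C_*$ lie in $(0,1)$ and all other ratios equal $1$. Hence the base state is fixed.

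Let $x$ consist of the off-diagonal entries of $C_0$ (and $B_0$), and let $w$ consist of all other variables. Denote the diagonals of $C_0$ and $B_0$ by $\gamma$ and $\beta$. For $x=0$ and $\eps=0$ the updates give $\gamma_s^+=\gamma_s^{1-2\eta}$, $\beta_r^+=\beta_r^{1-2\eta}$, and
\begin{equation}\label{free}
B_{rs}^+=B_{rs}^{1-\zeta}\Big(\frac{Z_{rs}}{\gamma_s}\Big)^\zeta\ \text{(UNMF)},\qquad
S_{rs}^+=S_{rs}^{1-\zeta}\Big(\frac{Z_{rs}}{\beta_r^+\gamma_s^+}\Big)^\zeta\ \text{(BNMF)}.
\end{equation}
So $\partial_w\Psi$ is block triangular, and these variables contribute the eigenvalues $1-2\eta$ and $1-\zeta$. A zero entry of $\hat C_*$ contributes its ratio. The support of a column $c$ of $\hat C_*$ contributes the block $I-\eta P$, where $P$ is $\operatorname{diag}(c/Qc)\,Q$ restricted to the support. The matrix $P$ is nonnegative, satisfies $Pc=c$, and is similar to a positive definite matrix. Its eigenvalues therefore lie in $(0,1]$.

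Apart from $1-2\eta$, all eigenvalues of $\partial_w\Psi$ thus lie in $[0,1)$. The spectral radius is less than $1$ if $\eta<1$. The function $w^*$ exists even for $\eta=1$, because $1$ is not an eigenvalue. Its entries that vanish at the base state vanish identically, since their ratios differ from $1$. In particular $w^*\ge0$.

\medskip\noindent\textbf{C. The slow variables.}
Set $w=w^*(x,\eps)$, and write $\simeq$ for equality up to $O(\eps^2+|x|^2)$. Since $w^+=w$ and $x^+\simeq x$, we need not distinguish updated factors from current ones. Put $E=CC^T-I$ and $\Delta=G_0-\Lambda C_0$. Both vanish at the base state. We compute $(G-\Lambda C)C^T$ in two ways. First,
\begin{equation}\label{split}
(G-\Lambda C)C^T=\Delta C_0^T+\tau^2(\hat G-\Lambda\hat C)\hat C^T\simeq\Delta-\eps Y.
\end{equation}
Second, it equals $GC^T-\Lambda(I+E)$. For Ding's multiplier this is exactly $-\Lambda E\simeq-QE$. For Choi's multiplier, the fixed point equation of the free factor gives $GC^T\simeq W^TW(I+E)$. Hence $\Lambda\simeq(I+E)W^TW$, and the expression is $\simeq-EQ$. Therefore
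\[
\Delta\simeq\eps Y-QE\quad\text{(Ding)},\qquad\Delta^T\simeq\eps Y^T-QE\quad\text{(Choi)}.
\]
In the first case let $x_{rs}=(C_0)_{rs}$. In the second let $x_{rs}=(C_0)_{sr}$ and rename $Y^T$ as $Y$. The two cases now coincide.

The fixed point equation of $\gamma_s$ is $\Delta_{ss}=0$, so $(QE)_{ss}\simeq0$. Subtracting $Q_{rs}/Q_{ss}$ times this from $(QE)_{rs}$ gives $(QE)_{rs}\simeq\sum_{t\ne s}Q^{(s)}_{rt}E_{ts}$. Also $E_{ts}\simeq x_{ts}+x_{st}+\eps mu_tu_s$ for $t\ne s$. Consequently
\begin{equation}\label{rates}
\bar\rho_{rs}\simeq1+\frac{\eps\eta}{Q_{rs}}\Big(Y_{rs}-mu_s(Q^{(s)}u)_r\Big)-(L^Qx)_{rs}.
\end{equation}
Given any growth rates $a_{rs}$, take $Y_{rs}=Q_{rs}a_{rs}/\eta+mu_s(Q^{(s)}u)_r$. By eq.~\ref{slack} this is positive for large $m$, and then $\bar\rho\simeq\one+\eps a-L^Qx$.

\medskip\noindent\textbf{D. Conclusion under (P1).}
Apply theorem \ref{tube} with $y=x/\eps$ and $h=\eps$. Let $\mathcal U$ consist of the positive states with $y$ in the open box and $\|w-w^*(x,\eps)\|<\eps^{3/2}$. Adding a small fixed positive vector to $w^*$ gives the right inverse in (R1). For small $\eps$, eq.~\ref{tubeest} gives (R2) and eq.~\ref{data} gives (R3).

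These conclusions rest on strict inequalities between continuous functions on the compact closure of $\mathcal U$. They therefore persist when $A$ is perturbed slightly and when small constants are added to the denominators. By the scaling rule of section \ref{parameters}, any given $\delta$ is covered after multiplying $A$ and the free factor by a large number. For BNMF we have obtained two uncoupled copies of $L^Q$, with independently chosen growth rates. The argument of theorem \ref{closure}(b) removes the copy that belongs to $B$.

\medskip\noindent\textbf{E. Conclusion under (P2).}
Now $1-2\eta=-1$, and we use $\delta$ to move this eigenvalue into the unit disc. Omit the column $\sqrt m\,u$ and the corresponding column of $\Gamma$, splitting the first column further to keep the size. Let $Y$ (and $Y'$) vary near the matrix
\[
Y^0_{rs}=1-Q_{rs}/Q_{ss},
\]
whose off-diagonal entries are positive. Multiply the data in eq.~\ref{data} by $\sqrt\delta/\tau$. By the scaling rule, the constant in the denominator becomes $\tau\sqrt\delta$ for the free factor, $\tau^2$ for $C_0$, and $\tau$ for $\hat C$. The iteration is smooth in $(x,w,\tau,Y)$, and at $\tau=0$ it is that of part B with $\eps=0$. Hence $w^*\ge0$ and $\bar\rho$ are smooth functions of $(x,\tau,Y)$, and $\partial_x\bar\rho=-L^Q+O(\tau)$ at $x=0$.

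At $x=0$, $w=w^*$, the rows of $C$ have disjoint supports, so $E$ is diagonal. The exact identities in part C give $\Delta C_0=-\Lambda E+\tau^2Y+O(\tau^3)$. The fixed point equation is now $\Delta_{ss}=\tau^2$, so $E_{ss}=-\tau^2/Q_{ss}+O(\tau^3)$. It follows that
\[
\bar\rho_{rs}(0,\tau,Y)-1=\frac{\Delta_{rs}-\tau^2}{(\Lambda C_0)_{rs}+\tau^2}
=\tau^2\Big(\frac{Y_{rs}-Y^0_{rs}}{Q_{rs}}+O(\tau)\Big).
\]
The last bracket is smooth. The implicit function theorem gives $Y(\tau)\to Y^0$ such that $\bar\rho(0,\tau,Y(\tau))=\one$ and $\partial_Y\bar\rho$ is invertible there for small $\tau>0$. For BNMF we solve for $Y$ and $Y'$ together.

We claim that $\partial_w\Psi$ has spectral radius less than $1$ at this fixed point for small $\tau>0$. Otherwise there is a sequence $\tau\to0$ with eigenvalues $|\lambda|\ge1$ and unit eigenvectors $v\to v^0$. By part B, $\lambda\to-1$ and the $(\beta,\gamma)$ component of $v^0$ is nonzero. The vector $v$ vanishes at the zero entries of $\hat C$, because their ratios differ from $\lambda$. So $v$ is tangent to the set of states with the same disjoint supports. On that set $c_{rn}^+(\Lambda_{rr}c_{rn}+\tau^2)=c_{rn}G_{rn}$, and summing over $n$ gives
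\[
\sum_nc_{rn}^+c_{rn}+\frac{\tau^2}{\Lambda_{rr}}\sum_nc_{rn}^+=1.
\]
Differentiating along $v$, we obtain
\begin{equation}\label{flip}
\frac{1+\lambda}{\tau^2}\big(v^0_{\gamma_r}+o(1)\big)=\frac{v^0_{\gamma_r}}{Q_{rr}}+\frac{d\Lambda_{rr}[v^0]}{Q_{rr}^2}+o(1),
\end{equation}
where $d\Lambda_{rr}$ is taken at $\tau=0$. For BNMF the same formula holds for $B^T$, with $\beta$ in place of $\gamma$.

For UNMF, eq.~\ref{free} gives $\Lambda_{rr}=(B^{+T}Z)_{rr}\gamma_r=Q_{rr}$ at $\tau=0$, so $d\Lambda_{rr}=0$. For BNMF, the products $\beta_rS_{rs}\gamma_s$ equal $Z_{rs}$ after one step. Their derivatives along $v^0$ vanish, since $v^0$ is in the range of the Jacobian. The diagonal multipliers for $B^T$ and for $C$ are
\[
\sum_s\beta_rS_{rs}\gamma_sZ_{rs}\qquad\text{and}\qquad\sum_r\beta_r^+S_{rs}\gamma_sZ_{rs}.
\]
The first has derivative zero along $v^0$, and so does the second if $v^0_\beta=0$. In every case we can apply eq.~\ref{flip} to a nonzero coordinate of $v^0$ for which $d\Lambda_{rr}[v^0]=0$. This yields $\lambda=-1+\tau^2/Q_{rr}+o(\tau^2)$, contradicting $|\lambda|\ge1$.

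Finally fix a small $\tau$, and introduce a new parameter $\eps$ by $Y=Y(\tau)+\eps Y_1$. As $\partial_Y\bar\rho$ is invertible, a suitable $Y_1$ gives any prescribed growth rates. Theorem \ref{tube} applies, the $O(\tau)$ change in $L^Q$ is absorbed in $e$, and we conclude as in part D.
\end{proof}

\subsection{Arbitrary interactions}

\begin{theorem}\label{all}
Every $d\times d$ matrix $L$ with positive diagonal is $6d$-realizable.
\end{theorem}
\begin{proof}
First, the force matrix of any $n$ points is $2n$-realizable. By theorem \ref{closure}(a) we may take the points distinct. Lift each $p$ to $(p,\sqrt{\varrho^2-|p|^2})$ and add the $n$ antipodal points. Theorem \ref{geometric} applies with $u=\one$. The principal submatrix belonging to the lifted points tends to the original force matrix as $\varrho\to\infty$.

Scale the columns of $L$ so that its diagonal entries are $2$. Let $s_1,\dots,s_d,t_1,\dots,t_d$ be orthonormal vectors, and let
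\[
g_i=s_i+\sum_{j\ne i}L_{ji}(s_j-t_i).
\]
In the force matrix of these $3d$ labelled points, keep only the variables
\[
y_i=\xi_{t_is_i},\qquad z_{ji}=\xi_{s_jt_i}\ \ (j\ne i),\qquad z_{ii}=\xi_{g_it_i}.
\]
By eq.~\ref{force}, the relevant forces are
\begin{align*}
F_{t_i}&=y_i(s_i-t_i)+\sum_{j\ne i}z_{ji}(s_j-t_i)+z_{ii}(g_i-t_i),\\
F_{s_j}&=y_j(t_j-s_j)+\sum_{i\ne j}z_{ji}(t_i-s_j).
\end{align*}
For each $i$, the vectors $s_j-t_i$ $(j\ne i)$ and $g_i-t_i$ are linearly independent. The $z$ block is the direct sum of their Gram matrices, so it is positive definite. The rows for $z$ vanish when $z_{ji}=L_{ji}y_i$ for $j\ne i$ and $z_{ii}=-y_i$, since then $F_{t_i}=0$. With these values, the row for $y_j$ is
\[
\ip{t_j-s_j}{F_{s_j}}=2y_j+\sum_{i\ne j}L_{ji}y_i=(Ly)_j.
\]
Thus the Schur complement is $L$, and theorem \ref{closure} completes the proof.
\end{proof}

\section{Convergence analysis}

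\subsection{Nonconvergence with four or more factors}

\begin{theorem}\label{four}
Assume (P1) or (P2). Let $R\ge4$, $M,N\ge2R+1$ and $\theta>0$. There are nonempty open sets of positive data matrices and of positive starts such that every run from these sets is $\theta$-accurate at all iterations, but $C^k$ does not converge. Neither does the sequence obtained by normalizing the rows of $C^k$ to unit length.
\end{theorem}
\begin{proof}
Let $p_1,p_2,p_3$ be an equilateral triangle of side $1$ centred at the origin. Put $p_4$ on the short arc $p_1p_2$ of its circumcircle, with $\angle p_4p_1p_2=\varphi$, and put the remaining points elsewhere on the circle. The origin is interior to the triangle, so theorem \ref{geometric} applies. Keep the variables $y=(\xi_{21},\xi_{32},\xi_{13})$ and $\xi_{41}$. Taking the Schur complement with respect to $\xi_{41}$ projects $F_1$ onto the normal to $p_4-p_1$. Hence the matrix
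\[
\begin{bmatrix}\sin^2\varphi&0&\sin\varphi\,\sin(\varphi+\pi/3)\\ 1/2&1&0\\ 0&1/2&1\end{bmatrix}
\]
is $R$-realizable. Choose $\varphi\in(0,\pi/3)$ with $\sin(\varphi+\pi/3)=108\sin\varphi$. The product of the three nonzero off-diagonal entries is then $27$ times that of the diagonal entries. After scaling the columns, each of them is $3$ times the diagonal entry $a_i$ of its row. So we can realize
\begin{equation}\label{ML}
\dot y_i=a_iy_ig_i(y),\qquad g_i(y)=1-y_i-3y_{i-1}\qquad(i\bmod3),
\end{equation}
with $b=3$. We may assume that $\theta$ is as small as needed.

Let $\mathcal D=\{y\ge0:\ 0.2\le\max_iy_i\le2\}$. Under (R2), all coordinates increase if $\max_iy_i\le0.22$, a coordinate above $1.5$ decreases, and each step has size $O(\theta)$. A run that starts in $\mathcal U$ with $y\in\mathcal D$ therefore keeps both properties.

Put $P(y)=\prod_iy_i^{1/a_i}$. One step changes $\log P$ by $h(\sum_ig_i+O(\theta))$. Every solution of eq.~\ref{ML} starting in the compact set $\mathcal D_0=\mathcal D\cap\{P=0\}$ tends to a coordinate unit vector. Indeed, on the face $y_3=0$ it tends to $(1,0,0)$ if $y_1>0$, and to $(0,1,0)$ otherwise. At these limits $\sum_ig_i=-1$. So along each such solution $\int_0^t\sum_ig_i<-2$ for some $t$. By compactness and Gronwall's inequality, there are $P_0,t_0>0$ with the following property for all small $\theta$: from any $y\in\mathcal D$ with $P(y)\le P_0$, the run lowers $\log P$ by at least $1$ within $t_0/h$ steps. In between, $\log P$ rises by a bounded amount. Hence $P(y^k)\to0$ for all starts in $\mathcal U$ with $y\in\operatorname{int}\mathcal D$ and $P(y)<P_0$. These starts form a nonempty open set.

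Suppose that, from some iteration on, each coordinate of $y^k$ stays in an interval of length $0.1$. Since $P(y^k)\to0$, one coordinate, say $y_3$, is then at most $0.1$. If $y_1$ stayed below $0.6$, we would have $g_1\ge0.1$ and $y_1$ would be unbounded. So $y_1\ge0.5$ throughout. Then $g_2\le-0.5$ and $y_2\to0$. Eventually $g_3\ge0.8$, so $y_3$ is unbounded, which is a contradiction.

Thus some coordinate of $y^k$ keeps oscillating by at least $0.1$, and $C^k$ does not converge. By (R3) the row norms of $C^k$ are $1+O(\theta)$. Normalizing the rows changes $y^k$ by $O(\theta)$, which does not remove the oscillation.
\end{proof}

\subsection{Arbitrary dynamics}

A continuous vector field $f$ on the closed unit ball of $\mathbb R^d$ is \emph{inward} if $\ip{f(p)}{p}<0$ for $|p|=1$. The next theorem stores a point $p$ of the ball in the amplitudes of a rotation.

\begin{theorem}\label{clock}
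Let $f$ be inward and $\theta>0$. There are a Lotka--Volterra system whose matrix has positive diagonal, a compact set $\mathcal K$ in the open positive orthant, a quadratic map $\pi$ from $\mathcal K$ into the ball, and $\mu,\nu\in(0,1)$ with the following property. Every piecewise smooth curve that starts in $\mathcal K$, and whose velocity is within $\nu$ of the Lotka--Volterra field, stays in $\mathcal K$ and satisfies $|\dot\pi-\mu f(\pi)|<\mu\theta$. Moreover, $\pi$ has a continuous right inverse from the open ball into the interior of $\mathcal K$.
\end{theorem}
\begin{proof}
By uniform approximation we may assume that $f$ is a polynomial. Let $x=(z,\sigma)\in\mathbb C^d\times\mathbb C$, regarded as a real vector. Put $p+\im q=z\bar\sigma$ and $n=|\sigma|^2$, and define
\[
H(x)=\big(\sigma(f(p)-\im q),\ (1-n)\sigma\big).
\]
Along $\dot x=H(x)$ we have
\[
\dot p=nf(p)+(1-n)p,\qquad\dot q=(1-2n)q,\qquad\dot n=2n(1-n).
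\]
For small $\beta>0$, the set $\Omega=\{|p|\le1,\ |q|\le1,\ |n-1|\le\beta\}$ lies in $\{|x|<2\}$, the field $H$ points strictly inward across each of its faces, and $|\dot p-f(p)|<\theta/2$ on it. The last two properties survive any perturbation of $H$ of size at most $2\alpha$, for some $\alpha\in(0,1)$.

The functions $p,q,n$ are invariant under the rotations $x\mapsto e^{\im t}x$, and $H(e^{\im t}x)=e^{\im t}H(x)$. Hence $DH(x)[\im x]=\im H(x)$. The polynomial map $\Phi(x)=-\im H(x)-x$ therefore satisfies
\[
\Phi(0)=0,\qquad D\Phi(x)[\im x]=H(x)-\im x.
\]
Since $DH(0)(z,\sigma)=(\sigma f(0),\sigma)$, all diagonal entries of the real matrix $D\Phi(0)$ equal $-1$.

Consider the closed span in $C^1(\{|x|\le2\})$ of the functions $\log(1+\ip{\ell}{x})$ with $|\ell|\le1/4$. It contains their derivatives with respect to $\ell$ at $\ell=0$, and hence all nonconstant monomials. So there is a finite sum $\tilde\Phi(x)=\sum_jm_j\log(1+\ip{\ell_j}{x})$, with vector coefficients $m_j$, such that $\|D\tilde\Phi-D\Phi\|\le\alpha/2$ on $\{|x|\le2\}$. In real coordinates, take the system
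\begin{align*}
\dot x&=(\one+\mu^2x)\odot\Big(\im x+\sum_jm_j\big(1+\ip{\ell_j}{x}-y_j\big)\Big),\\
\dot y_j&=\mu^{-1}y_j\big(1+\ip{\ell_j}{x}-y_j\big).
\end{align*}
This is a Lotka--Volterra system in the variables $\mu^{-2}+x_l$ and $y_j$. The diagonal entries of its matrix are $-\mu^2D\tilde\Phi(0)_{ll}$ and $\mu^{-1}$, which are positive.

Define
\[
v_j=\frac{1+\ip{\ell_j}{x}-y_j}{\mu}-\frac{\ip{\ell_j}{\im x}}{1+\ip{\ell_j}{x}},\qquad
\mathcal K=\{x\in\Omega,\ |v_j|\le\sqrt\mu\ \ \forall j\}.
\]
For small $\mu$, all the variables $\mu^{-2}+x_l$ and $y_j$ are positive on $\mathcal K$. On $\mathcal K$ we have
\[
\dot x=\im x+\mu D\tilde\Phi(x)[\im x]+O(\mu^{3/2})=(1-\mu)\im x+\mu\big(H(x)+r\big),\qquad|r|\le\alpha+O(\sqrt\mu).
\]
Also $\dot y_j=\ip{\ell_j}{\im x}+(1+\ip{\ell_j}{x})v_j+O(\mu)$, which gives
\[
\mu\dot v_j=-(1+\ip{\ell_j}{x})v_j+O(\mu).
\]
The term $(1-\mu)\im x$ does not move $p$, $q$ or $n$, and $1+\ip{\ell_j}{x}\ge1/2$. So, for small $\mu$, the field points strictly inward across every face of $\mathcal K$, and $|\dot p-\mu f(p)|<\mu\theta/2$. By compactness, these strict inequalities tolerate a small velocity error $\nu$. Take $\pi=p=\operatorname{Re}(z\bar\sigma)$. The right inverse is given by $x=(p,1)$ and $v=0$.
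\end{proof}

We can now prove the main result.

\begin{theorem}\label{universal}
Assume (P1) or (P2). Let $f$ be an inward vector field on the unit ball of $\mathbb R^d$, and let $\theta>0$. There is a number of factors $R$ for which the following holds for all $M,N\ge2R+1$. There are nonempty open sets $\mathcal A$ of positive data matrices and $\mathcal V$ of positive starts, a quadratic map $\pi$ of the entries of $C$, and $h\in(0,\theta)$, such that every run from $\mathcal A\times\mathcal V$ is $\theta$-accurate at all iterations and satisfies
\[
|\pi(C^k)|\le1,\qquad\left|\frac{\pi(C^{k+1})-\pi(C^k)}{h}-f\big(\pi(C^k)\big)\right|<\theta\qquad\forall k\ge0.
\]
Every point of the open ball is $\pi(C^0)$ for a start in $\mathcal V$ that depends continuously on the point.
\end{theorem}
\begin{proof}
Apply theorem \ref{clock} with $\theta/2$. By theorem \ref{all}, realize the resulting system on a box containing $\mathcal K$, with a small tolerance $\theta'<\theta$ and step $h'$. Let $\mathcal V$ consist of the states in $\mathcal U$ with $y\in\operatorname{int}\mathcal K$.

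If $y^k\in\mathcal K$, traverse the segment from $y^k$ to $y^{k+1}$ in time $h'$. By (R2), its velocity differs from the Lotka--Volterra field by $O(\theta')$, which is less than $\nu$ for small $\theta'$. So the segment stays in $\mathcal K$, and the next state lies in $\mathcal U$. By induction this holds for all $k$. Integrating $|\dot\pi-\mu f(\pi)|<\mu\theta/2$ over the segment, and using the uniform continuity of $f$, gives the estimate with $h=\mu h'$. The last assertion follows by composing the two right inverses.
\end{proof}

\begin{theorem}\label{chaos}
In theorem \ref{universal} one can choose $d=3$, $f$ and $\theta$ so that the following holds. There is a disc in $\mathbb R^3$ containing two disjoint closed rectangles $P_0,P_1$ such that, for every $A\in\mathcal A$ and every sequence $i_0,i_1,\ldots\in\{0,1\}$, some start in $\mathcal V$ produces a polygonal curve $\pi(C^0),\pi(C^1),\ldots$ that meets the disc successively in $P_{i_0},P_{i_1},\ldots$
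\end{theorem}
\begin{proof}
Take Smale's horseshoe \cite{Smale67}, as a compactly supported diffeomorphism of the plane isotopic to the identity. It maps each of two disjoint horizontal strips $P_0,P_1$ of $[0,1]^2$ into $(0,1)\times\mathbb R$, sending one horizontal edge strictly above the square and the other strictly below. Suspend it to a flow of constant angular speed in a solid torus inside the ball, and extend the flow to a smooth inward field $f$.

For small $\theta$, Gronwall's inequality shows that a polygonal curve passing through a point of the square returns to the cross-section close to the image of that point. The crossing is transversal, so the return point depends continuously on the start.

Suppose we have a compact path of starts whose $j$-th crossing points lie in the square and join its bottom to its top. For $j=0$ such a path is given by the last assertion of theorem \ref{universal}. On a subpath these points lie in $P_{i_j}$ and join its horizontal edges. On a further subpath, the next crossing points lie in the square and join its bottom to its top. The nested subpaths have a common point, which is the required start.
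\end{proof}

\section{Conclusions}

The gap that Mirzal \cite{Mirzal} found in the convergence argument for the original orthogonal NMF algorithms cannot be closed. For almost all positive data, a positive run either has no limit or has an infeasible one. The first alternative occurs on an open set already for $9\times9$ matrices with four factors. No fixed damping exponent prevents it, and neither does starting close to an exact factorization. With more factors, the iterates can follow any inward vector field to any accuracy. A general convergence guarantee therefore requires a different update, such as the penalty methods cited in the introduction.

The motions constructed here have small amplitude, and the theorems do not say how often they occur on practical data. We have not decided whether the iterates always converge for $R=2$ or $R=3$. For $\eta=1$ and $\delta>0$, theorems \ref{four}, \ref{universal} and \ref{chaos} cover only Ding's multiplier with $\zeta=1$.

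\begin{thebibliography}{99}
\small
\bibitem{Ahookhosh} M.~Ahookhosh, L.~T.~K.~Hien, N.~Gillis and P.~Patrinos, ``Multi-block Bregman proximal alternating linearized minimization and its application to orthogonal nonnegative matrix factorization,'' arXiv:1908.01402.
\bibitem{Andrade} G.~P.~Andrade, R.~Frongillo and G.~Piliouras, ``Learning in matrix games can be arbitrarily complex,'' arXiv:2103.03405.
\bibitem{Asadi} S.~Asadi and J.~Povh, ``A block coordinate descent-based projected gradient algorithm for orthogonal non-negative matrix factorization,'' arXiv:2003.10269.
\bibitem{Brenig} L.~Brenig and A.~Goriely, ``Universal canonical forms for time-continuous dynamical systems,'' Phys.\ Rev.\ A 40, 1989.
\bibitem{Choi} S.~Choi, ``Algorithms for orthogonal nonnegative matrix factorization,'' Proc.\ IJCNN, 2008.
\bibitem{Ding} C.~Ding, T.~Li, W.~Peng and H.~Park, ``Orthogonal nonnegative matrix t-factorizations for clustering,'' Proc.\ ACM SIGKDD, 2006.
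\bibitem{Fenichel} N.~Fenichel, ``Geometric singular perturbation theory for ordinary differential equations,'' J.\ Differential Equations 31, 1979.
\bibitem{Hofbauer} J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics}, Cambridge University Press, 1998.
\bibitem{Jiang} B.~Jiang, X.~Meng, Z.~Wen and X.~Chen, ``An exact penalty approach for optimization with nonnegative orthogonality constraints,'' arXiv:1907.12424.
\bibitem{Kennedy} J.~Kennedy and J.~A.~Yorke, ``Topological horseshoes,'' Trans.\ Amer.\ Math.\ Soc.\ 353, 2001.
\bibitem{Kozlov} V.~Kozlov and S.~Vakulenko, ``On chaos in Lotka--Volterra systems: an analytical approach,'' Nonlinearity 26, 2013.
\bibitem{Lee} D.~D.~Lee and H.~S.~Seung, ``Algorithms for non-negative matrix factorization,'' Proc.\ NIPS, 2000.
\bibitem{Lin} C.-J.~Lin, ``On the convergence of multiplicative update algorithms for nonnegative matrix factorization,'' IEEE Trans.\ Neural Networks 18, 2007.
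\bibitem{May} R.~M.~May and W.~J.~Leonard, ``Nonlinear aspects of competition between three species,'' SIAM J.\ Appl.\ Math.\ 29, 1975.
\bibitem{Mirzal} A.~Mirzal, ``Converged algorithms for orthogonal nonnegative matrix factorizations,'' arXiv:1010.5290.
\bibitem{Mirzal2} A.~Mirzal, ``A convergent algorithm for bi-orthogonal nonnegative matrix tri-factorization,'' arXiv:1710.11478.
\bibitem{Palaiopanos} G.~Palaiopanos, I.~Panageas and G.~Piliouras, ``Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos,'' arXiv:1703.01138.
\bibitem{Pompili} F.~Pompili, N.~Gillis, P.-A.~Absil and F.~Glineur, ``Two algorithms for orthogonal nonnegative matrix factorization with application to clustering,'' Neurocomputing 141, 2014.
\bibitem{Smale67} S.~Smale, ``Differentiable dynamical systems,'' Bull.\ Amer.\ Math.\ Soc.\ 73, 1967.
\bibitem{Smale76} S.~Smale, ``On the differential equations of species in competition,'' J.\ Math.\ Biol.\ 3, 1976.
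\bibitem{Wang} S.~Wang, T.-H.~Chang, Y.~Cui and J.-S.~Pang, ``Clustering by orthogonal NMF model and non-convex penalty optimization,'' arXiv:1906.00570.
\bibitem{Yoo} J.~Yoo and S.~Choi, ``Orthogonal nonnegative matrix tri-factorization for co-clustering: multiplicative updates on Stiefel manifolds,'' Inform.\ Process.\ Manag.\ 46, 2010.
\end{thebibliography}

\end{document}
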